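# Beyond the mean field: the exact switch between depression and facilitation in the Tsodyks–Markram synapse, and its control by an astrocyte

Claude

*Autonomous unpublished manuscript*

## Abstract

The division of Poisson-driven synapses into depressing and facilitating ones rests on a mean-field approximation of the Tsodyks–Markram model. So does the predicted threshold at which an astrocyte switches a synapse between the two. Here we analyze the model without this approximation.

For Poisson input and any constant parameters, we prove that the mean release per spike either decreases with the input rate or has exactly one peak. The boundary between these cases is the root of an explicit quadratic and lies strictly below the accepted threshold. The exact release is always between 90% and 100% of its mean-field value.

We then add an astrocyte that emits equal, instantaneous pulses of gliotransmitter at Poisson times, independently of the stimulus. For every stationary train, and every fixed train of at least two spikes, mean release and facilitation are strictly monotone in the pulse frequency, in opposite directions. Hence there is at most one switching frequency. Finally, at small basal release probability, such an astrocyte can create an arbitrarily deep valley in the Poisson frequency response, which no constant release probability can do.

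## Author summary

Each spike primes a synapse for further release and also uses up transmitter. Because both effects come from the same spikes, they are correlated. Standard theory neglects this correlation. We prove that, for Poisson spikes, standard theory nevertheless identifies the right two types of synapse, but misplaces the boundary between them. We also prove, for a simple model of independent astrocytic activity, that an astrocyte which strengthens a synapse must reduce its facilitation, and conversely.

## Introduction

The Tsodyks–Markram (TM) model is the standard description of short-term presynaptic plasticity [1, 2]. It expresses release as the product of a facilitation variable and a resource variable. Under Poisson input its moment equations do not close, and one usually replaces the mean of the product by the product of the means [3].

De Pittà, Volman, Berry and Ben-Jacob built a theory of astrocytic regulation on this closure [4]. In it, a synapse is facilitating exactly when its basal release probability is below a threshold $U_{\rm thr}$. An astrocyte changes overall release and facilitation in opposite directions, and it switches the synapse at a critical frequency of gliotransmitter release. These conclusions were supported by simulations and developed further in [5, 6]. They agree with the measured inverse relation between release probability and facilitation [7].

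Exact results are available for depression alone [8–10], for facilitation alone [11], for a variant with binary internal states [12], and for periodic input [2, 13]. For the full model with Poisson input, the closure has been assessed by a Cauchy–Schwarz estimate [3, 4]. It has also been improved by a second-order closure, in a study whose simulations found first-order errors of up to 4.7% [14]. None of this determines the shape of the exact response, since a small error can create or remove a peak. To our knowledge, that shape has remained unproved.

Here we determine it for all parameters. We then prove the opposite regulation of release and facilitation for a fluctuating astrocyte, and show what is lost by averaging its fluctuations. Complete proofs are in Text S1.

## Methods

### The synapse

We use equations (1–2) of [4]. Let $u$ be the occupancy of the calcium sensor and $x$ the fraction of available resources. Between spikes,

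$$\dot u=-\Omega_f u,\qquad \dot x=\Omega_d(1-x),\qquad \Omega_f,\Omega_d>0. \tag{1}$$

A spike acts by

$$u^+=u^-+U(1-u^-),\qquad x^+=(1-u^+)x^-, \tag{2}$$

and releases the amount $u^+x^-$. The parameter $U$ is the basal release probability.

For constant $U\in(0,1)$ and Poisson spikes of rate $f$, the *frequency response* $R(f)$ is the stationary mean release per spike, with $R(0)=U$. Its mean-field approximation and the associated threshold [3, 4] are

$$\frac1{R_{\rm MF}}=\frac f{\Omega_d}+\frac{\Omega_f+Uf}{U(\Omega_f+f)},\qquad U_{\rm thr}=\frac{\Omega_d}{\Omega_d+\Omega_f}. \tag{3}$$

### The astrocyte

Following [4], gliotransmission replaces $U$ in (2) by

$$U(t)=U^*+(\alpha-U^*)\Gamma(t),\qquad U^*\in(0,1),\quad\alpha\in[0,1], \tag{4}$$

where $\Gamma$ is the fraction of activated presynaptic receptors. The astrocyte is *release-increasing* if $\alpha>U^*$ and *release-decreasing* if $\alpha<U^*$.

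Glutamate release events (GREs) form a Poisson process of rate $f_C>0$, independent of the spikes. Each GRE multiplies $1-\Gamma$ by a fixed $\kappa\in(0,1)$. Between GREs, $\Gamma$ decays at rate $\Omega_G>0$, and we take $\Gamma$ to be stationary. This is the model of [4] with equal quanta and fast glutamate clearance, as in Appendix B of that paper. We do not assume that $\Gamma$ is slow or that its fluctuations are small.

### Measures of release and facilitation

A *stimulus* is one of the following:

- a fixed train of at least two spikes, delivered to a rested terminal ($u=0$, $x=1$);
- a stationary simple point process of finite positive rate.

Let $\bar R$ be the mean release per spike in the presence of the astrocyte. An isolated spike releases $\mathbb E U(t)$ on average, so we define the *facilitation index*

$$F=\bar R/\mathbb E U(t). \tag{5}$$

Net facilitation means $F>1$. For a pair of spikes, $2F-1$ is the paired-pulse ratio of the mean responses.

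## Results

### The exact frequency response is either decreasing or single-peaked

**Theorem 1.** *Let $U\in(0,1)$ be constant and the input Poisson. Then*

$$R'(0)=U\left[\frac{1-U}{\Omega_f}-\frac U{\Omega_d}-\frac{U(1-U)}{\Omega_f+\Omega_d}\right]. \tag{6}$$

*The bracket has a unique zero $U_c$ in $(0,1)$, and $U_c<U_{\rm thr}$.*

1. *If $U\ge U_c$, then $R'(f)<0$ for every $f>0$.*
2. *If $U<U_c$, there is a frequency $f_{\rm lim}>0$ such that $R'>0$ on $[0,f_{\rm lim})$ and $R'<0$ on $(f_{\rm lim},\infty)$. Moreover, $R''(f_{\rm lim})<0$.*

With $d=\Omega_d/\Omega_f$, the threshold is

$$U_c=\frac{d^2+3d+1-\sqrt{(d^2+3d+1)^2-4d^2(d+1)}}{2d}. \tag{7}$$

For equal rates, $U_c=(5-\sqrt{17})/2\approx0.438$, whereas $U_{\rm thr}=0.5$. For the depressing synapse of [4], where $d\approx0.6$, the values are $0.324$ and $0.375$. Throughout $U_c\le U<U_{\rm thr}$, mean-field theory predicts a peak that does not exist.

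Equation (6) is a short calculation. The substance of the theorem is that this one slope decides the shape of the whole curve. The proof shows that the flux $fR(f)$ has negative second derivative wherever $R'(f)\le0$, so every critical point of $R$ at positive frequency is a strict maximum. An exact series for $R$ is given in (S6).

The dichotomy depends on the input statistics. For spikes of period $\Delta$, equations (1–2) give the steady release

$$\frac1{R_{\rm per}}=\frac1U-\frac{1-U}{U}e^{-\Omega_f\Delta}+\frac1{e^{\Omega_d\Delta}-1}.$$

If $\Omega_d<\Omega_f$ and $U$ is small, this response is below $U$ at low frequencies, above it at intermediate ones, and below it again at high ones.

### Mean-field theory errs in one direction and by at most 10%

**Theorem 2.** *For Poisson input, constant $U\in(0,1)$ and all $f,\Omega_d,\Omega_f>0$,*

$$0\le\frac{R_{\rm MF}}R-1\le\frac14\sqrt U\,(1-\sqrt U)\,\big(1+(1-U)^2\big)\le\frac19 .$$

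*In particular, $0.9\,R_{\rm MF}\le R\le R_{\rm MF}$.*

The 10% accuracy estimated in [4] for selected parameters therefore holds, relative to $R_{\rm MF}$, for every synapse of the model.

### The astrocyte moves release and facilitation in opposite directions

**Theorem 3.** *Consider the astrocyte of Methods, with $\alpha\neq U^*$.*

1. *For every stimulus, if $\alpha>U^*$ then $\bar R$ is strictly increasing in $f_C$ and $F$ is strictly decreasing. If $\alpha<U^*$, both directions are reversed. In particular, $F=1$ at no more than one GRE frequency.*
2. *For Poisson input of rate $f$, there is a unique constant release probability $U_{\rm net}(f)\in(0,1)$ for which $R(f)=U$. It decreases strictly from $U_c$ to $0$ as $f$ runs from $0$ to $\infty$. The sign of $F-1$ changes with $f_C$ if and only if $U_{\rm net}(f)$ lies strictly between $U^*$ and $\alpha$.*

Part 1 is an exact form of the two opposite effects described in [4]. It holds for arbitrary stationary spike statistics, including bursts.

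### Irregular gliotransmission can create a third type of response

The mean-field treatment in [4] replaces $U(t)$ by its mean, which leaves only the two shapes of Theorem 1. The stochastic model is not restricted in this way.

**Theorem 4.** *Fix $\Omega_d,\Omega_f,\Omega_G,\kappa$, any $\alpha\in(0,1]$ and any $K>1$. For every sufficiently small $U^*$, there are a GRE frequency $f_C$ and Poisson input rates $f_1<f_2<f_3$ such that*

$$\min\{\bar R(f_1),\bar R(f_3)\}>K\,\bar R(f_2).$$

At low input rates, rare episodes of high release probability dominate the mean. At intermediate rates, depletion suppresses their contribution. At still higher rates, the synapse's own facilitation takes over. By Theorem 1, no constant $U$ produces such a valley.

## Discussion

The two classes of Poisson-driven TM synapses are a property of the model itself. The accepted boundary between them is a product of the closure, which omits the last term of (6). That term records that the same earlier spike both facilitates and depletes.

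The classification also constrains network models of persistent activity [15]. In a homogeneous threshold-linear population of Poisson neurons with coupling $J$ and no external drive, positive stationary rates solve $JR(f)=1$. By Theorem 1 there are at most two. They can occur for a coupling with $JU<1$ exactly when $U<U_c$.

Theorems 2 and 4 separate two approximations that are usually made together. Neglecting the correlation of $u$ and $x$ costs at most 10% at constant $U$. Neglecting astrocytic fluctuations can change the type of filter.

Several questions remain open. We have not proved that $f_{\rm lim}$ is monotone in $U$. Theorem 4 is asymptotic and does not locate a valley within the physiological parameter range. Theorems 3 and 4 do not cover depletion of astrocytic glutamate or feedback from the synapse to the astrocyte.

# Supplementary Text S1

Section I sets up the exact equations and Section II proves the theorems. Time is measured in units of $1/\Omega_f$, and

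$$d=\Omega_d/\Omega_f,\qquad\theta=f/\Omega_f,\qquad v=1-u,\qquad q=1-U,\qquad D=1+\theta U.$$

Primes denote derivatives in $\theta$. Until Section II.5, $U$ is constant and the input is Poisson.

## I. Model description

### 1. The state as a function of past spikes

Let $s_1<s_2<\cdots$ be the ages of the spikes before time $0$, and let $N(\ell)$ count the ages below $\ell$. Between spikes $\dot v=1-v$. A spike multiplies $v$ by $q$ and then multiplies $x$ by the new value of $v$. Hence

$$v=\int_0^\infty e^{-\ell}q^{N(\ell)}\,{\rm d}\ell,\qquad u=\sum_iUe^{-s_i}q^{N(s_i)},\qquad x=\int_0^\infty d\,e^{-d\ell}\prod_{s_i<\ell}v_i^+\,{\rm d}\ell, \tag{S1}$$

where $v_i^+$ is the value just after the spike of age $s_i$. Both $v$ and $x$ are *decreasing*, meaning that they decrease when spikes are added. One added spike multiplies $v$ by at least $q$.

We use two standard facts about a Poisson configuration $\mathcal N$ of rate $\theta$ [16, Chapters 4 and 20].

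- **Harris inequality.** If $\Phi,\Psi$ are bounded and both increasing, or both decreasing, then $\mathbb E[\Phi\Psi]\ge\mathbb E\Phi\,\mathbb E\Psi$.
- **Mecke formula.** For $\Phi\ge0$, the expected sum of $\Phi(\mathbf s,\mathcal N)$ over ordered $j$-tuples $\mathbf s$ of distinct points is $\theta^j\int\mathbb E\,\Phi(\mathbf s,\mathcal N\cup\mathbf s)\,{\rm d}\mathbf s$.

The second gives $R=\mathbb E[x(1-qv)]$.

### 2. An exact recursion for the moments

Put $a_k=\mathbb E v^k$ and $m_k=\mathbb E[xv^k]$ for $k\ge0$. Stationarity of $v^k$ gives $k(a_{k-1}-a_k)=\theta(1-q^k)a_k$, so

$$a_k=\prod_{j=1}^k\tau_j,\qquad\tau_j=\frac1{1+\theta e_j},\qquad e_j=\frac{1-q^j}{j}.$$

Since $e_j/U$ is the average of $1,q,\dots,q^{j-1}$, we have $qe_j\le e_{j+1}\le e_j$. Together with $1-\tau_j=\theta e_j\tau_j$, this gives

$$\tau_1=1/D,\qquad\tau_j\le\tau_{j+1}\le\tau_j/q,\qquad1-\tau_{j+1}\ge q(1-\tau_j). \tag{S2}$$

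Define two operators on sequences:

$$(Bg)_k=g_k-q^{k+1}g_{k+1},\qquad(Mg)_k=(k+d)g_k-kg_{k-1}+\theta(Bg)_k .$$

A spike sends $xv^k$ to $q^{k+1}xv^{k+1}$. Stationarity of $xv^k$ therefore gives

$$Mm=d\,a,\qquad R=(Bm)_0,\qquad\theta R=d(1-m_0). \tag{S3}$$

Write $\hat g_k=q^{k(k+1)/2}g_k$ and $\omega_k=d+k(1-q^k)$. Then

$$\widehat{(Mg)}_k=\omega_k\hat g_k+kq^k(\hat g_k-\hat g_{k-1})+\theta(\hat g_k-\hat g_{k+1}). \tag{S4}$$

Let $X$ be the Banach space of sequences with $\|g\|=\sup_kq^k|g_k|<\infty$. If $g\in X$, then $\hat g_k\to0$.

**Lemma 1.** *If $g\in X$ and $Mg\ge0$, then $g\ge0$. If also $\theta>0$ and $(Mg)_1>0$, then $g_0>0$. The map $\theta\mapsto m\in X$ is smooth on $[0,\infty)$.*

*Proof.* A negative minimum of $\hat g$ would make (S4) negative, which proves the first claim. Then $(k+d+\theta)g_k\ge(Mg)_k+\theta q^{k+1}g_{k+1}$. Using this at $k=1$ and then at $k=0$ proves the second.

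The sequence $(q^{-k})$ is mapped by $M$ to $q^{-k}\big(d+kU+\theta(1-q^k)\big)\ge d\,q^{-k}$. So for $0\le w\in X$, the iteration

$$g_k\leftarrow\frac{w_k+kg_{k-1}+\theta q^{k+1}g_{k+1}}{k+d+\theta},$$

started at zero, increases to a solution of $Mg=w$ with $\|g\|\le\|w\|/d$. Solutions in $X$ are unique by the first claim. Thus $M$ has a bounded inverse $G_\theta$ on $X$.

The operator $B$ is bounded and $G_\theta-G_{\tilde\theta}=(\tilde\theta-\theta)G_\theta BG_{\tilde\theta}$, so $G_\theta$ is smooth in $\theta$. The $j$-th derivative of $a_k$ has modulus at most $(k+j)^j$, so $a$ is smooth in $X$. Hence so is $m=d\,G_\theta a$. ∎

Set $p=-m'$, $b=-a'$, $r=Bm$ and $z=r+d\,b$. Note that $z_k>0$ for all $k$. Differentiating (S3) gives

$$Mp=z,\qquad Mm''=2Bp+d\,a'',\qquad R'=-(Bp)_0,\qquad(\theta R)''=-d\,m_0''. \tag{S5}$$

The recursion can also be solved explicitly. Define the continued fractions $C_k=k+d+\theta-(k+1)\theta q^{k+1}/C_{k+1}$. Their truncations decrease and stay at least $k+d$, so they converge. By (S3), the numbers $w_k=C_km_k-km_{k-1}=O(k+1)$ satisfy $w_k=d\,a_k+\theta q^{k+1}w_{k+1}/C_{k+1}$. Iterating gives

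$$R=\frac d\theta\left[1-\frac d{C_0}\sum_{k\ge0}\prod_{j=1}^k\frac{\theta q^j\tau_j}{C_j}\right]. \tag{S6}$$

## II. Model analysis

By (S5) and Lemma 1, the flux has negative second derivative whenever all entries of $Bp$ are nonnegative. We will show that they all are as soon as the first one is. In Lemmas 2–6, $\theta>0$.

### 1. Two bounds on the correlation of resources and sensor

**Lemma 2.** *For $k\ge0$ and $i=0,1,2$, we have $\mathbb E[xv^{k+1}u^i]\ge(q^i/D)\,\mathbb E[xv^ku^i]$.*

*Proof.* By (S1), $u$ is a sum over spikes of decreasing weights. Expand $u^i$ into sums over tuples $\mathbf s$ of at most $i$ distinct spikes and apply the Mecke formula. This writes $\mathbb E[xv^ku^i]$ as a sum of integrals of terms $\mathbb E\Psi_{\mathbf s}(\mathcal N)$, each $\Psi_{\mathbf s}$ being bounded, nonnegative and decreasing.

The corresponding terms of $\mathbb E[xv^{k+1}u^i]$ are $\mathbb E[\Psi_{\mathbf s}(\mathcal N)\,v(\mathcal N\cup\mathbf s)]$. Now use $v(\mathcal N\cup\mathbf s)\ge q^iv(\mathcal N)$, the Harris inequality and $\mathbb Ev=1/D$. ∎

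**Lemma 3.** *For $k\ge1$, we have $Dq^{2k}m_k\le m_{k-1}$.*

*Proof.* Let $\xi_k=m_k/a_k$ and $\rho_k=\xi_{k+1}/\xi_k$. It suffices to show that $\rho_k\le q^{-2}$ for all $k\ge0$, because (S2) then gives

$$m_k/m_{k-1}\le\tau_kq^{-2}\le q^{-k-1}/D\le q^{-2k}/D.$$

By (S1), $1-x\le e^{-ds_1}\le(u/U)^d$. Hence $0\le1-\xi_k\le(\delta/U)^d+(1-\delta)^k/a_k$ for every $\delta\in(0,1)$. Since $\tau_k\to1$, we obtain $\xi_k\to1$ and $\rho_k\to1$.

If the claim fails, the sequence $(\rho_k)$ therefore attains a maximum $\rho>q^{-2}$ at some index $k$. With $\lambda_k=k+\theta(1-q^k)$, equation (S3) reads

$$(k+d+\theta)\xi_k-\lambda_k\xi_{k-1}-\theta q^{k+1}\tau_{k+1}\xi_{k+1}=d .$$

Subtract this from the equation at $k+1$, divide by $\xi_k$, and use $\rho_{k-1}\le\rho$. (That term is absent when $k=0$.) With $\sigma=\tau_{k+2}\rho_{k+1}=m_{k+2}/m_{k+1}$, we get

$$0\ge(k+\theta)\Big(\rho-2+\frac1\rho\Big)+(1+d)(\rho-1)+\theta q^k\Big[q-\frac1\rho+q\rho\,\tau_{k+1}-q^2\rho\,\sigma\Big]. \tag{S7}$$

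We have $\sigma\le1$ and $\sigma\le\rho\tau_{k+2}$. By (S2), $q\tau_{k+1}\ge\tau_{k+2}-U$. So the bracket is at least

$$q-\frac1\rho-U\rho-\sigma(q^2\rho-1)\ \ge\ q+1-\frac1\rho-U\rho-q^2\rho\ =\ U(q\rho-1)-\Big(\rho-2+\frac1\rho\Big).$$

Since $q\rho>1$ and $q^k\le1$, the right side of (S7) is positive. This is a contradiction. ∎

### 2. The key inequality

**Lemma 4.** *Let $P=D/q^2$. For every $k\ge1$,*

$$-(Bz)_{k-1}\ge-P\,(Bz)_k .$$

*Proof.* We prove the inequality separately for $r$ and for $b$.

*The sequence $r$.* Put $c=1-q^{k+1}$ and $y=q^{k+1}v$, so that $1-y=c+q^{k+1}u$. From $r_j=\mathbb E[xv^j(1-q^{j+1}v)]$ we find

$$-(Br)_k=\mathbb E\big[xv^k\big(Uy^2-(1-y)^2\big)\big],\qquad-q(Br)_{k-1}=\mathbb E\big[xv^{k-1}\big(U-(1-y)^2\big)\big].$$

Expand $(c+q^{k+1}u)^2$ and apply Lemma 2 to each of its three terms:

$$\mathbb E[xv^{k-1}(1-y)^2]\le D\,\mathbb E[xv^k(c+q^ku)^2].$$

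It follows that

$$q\big[-(Br)_{k-1}+P(Br)_k\big]\ge Um_{k-1}-D\,\mathbb E\Big[xv^k\Big((c+q^ku)^2-\frac{(c+q^{k+1}u)^2}q+\frac{Uy^2}q\Big)\Big].$$

The cross terms cancel, and the inner expression equals

$$Uq^{2k}(u^2+qv^2)-Uc^2/q\ \le\ Uq^{2k}.$$

The right side is thus at least $U(m_{k-1}-Dq^{2k}m_k)$, which is nonnegative by Lemma 3.

*The sequence $b$.* We have $b_k=a_kH_k$, where $H_k=\sum_{j=1}^kh_j$ and $h_j=e_j/(1+\theta e_j)$ is nonincreasing in $j$. By (S2), $\gamma_k=q^{k+1}\tau_{k+1}$ is also nonincreasing. Direct substitution gives

$$-(Bb)_{k-1}=a_{k-1}\big[h_k-(1-\gamma_{k-1})H_k\big],\qquad-(Bb)_k=a_{k-1}\tau_k\big[\gamma_kh_{k+1}-(1-\gamma_k)H_k\big].$$

By (S2), $1\le P\tau_k\le q^{-k-1}\le1/\gamma_k$. Hence $P\tau_k\gamma_kh_{k+1}\le h_k$ and $P\tau_k(1-\gamma_k)\ge1-\gamma_{k-1}$, which proves the inequality for $b$. ∎

**Lemma 5.** *The sequence $\zeta_k=\hat z_k/\omega_k$ satisfies $\zeta_j>\min(\zeta_i,\zeta_l)$ whenever $i<j<l$.*

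*Proof.* Put $\Delta_k=\omega_{k+1}-\omega_k=1-q^{k+1}+kUq^k$. Then $\Delta_k\ge q\Delta_{k-1}>0$ for $k\ge1$.

Suppose that $k\ge1$ and $\zeta_{k+1}\ge\zeta_k$. This is equivalent to $-(Bz)_k\ge z_k\Delta_k/\omega_k$. By Lemma 4 and $Pq>1$,

$$q^kz_k-z_{k-1}\ge Pz_k\Delta_k/\omega_k>q^kz_k\Delta_{k-1}/\omega_k ,$$

which says that $\zeta_k>\zeta_{k-1}$.

So every nonnegative increment of $\zeta$ is preceded only by positive increments. If $\zeta_j>\zeta_{j-1}$, it follows that $\zeta_j>\zeta_i$. Otherwise all later increments are negative, and $\zeta_j>\zeta_l$. ∎

### 3. Shape of the frequency response: proof of Theorem 1

The next step is an elementary case of the variation-diminishing property of birth–death operators [17].

**Lemma 6.** *If $R'(\theta)\le0$, then $(\theta R)''<0$.*

*Proof.* By Lemma 1, $p\ge0$. By (S4) and (S5),

$$\omega_k(\zeta_k-\hat p_k)=kq^k(\hat p_k-\hat p_{k-1})+\theta(\hat p_k-\hat p_{k+1}),\qquad R'=\hat p_1-\hat p_0. \tag{S8}$$

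We claim that $\hat p$ is nonincreasing. Otherwise, let $j$ be the first index with $\hat p_{j+1}>\hat p_j$. The hypothesis gives $j\ge1$. Since $\hat p_k\to0$, the maximum of $\hat p_k$ over $k>j$ is attained at some $l$. Applying (S8) at $0$, $j$ and $l$ gives

$$\zeta_0\ge\hat p_0\ge\hat p_j,\qquad\zeta_j<\hat p_j,\qquad\zeta_l\ge\hat p_l>\hat p_j .$$

This contradicts Lemma 5, so the claim holds. Equivalently, $Bp\ge0$.

Also $a_k''=a_k\big(H_k^2+\sum_{j\le k}h_j^2\big)$ is nonnegative, and positive for $k=1$. Lemma 1, applied to $Mm''=2Bp+d\,a''$, gives $m_0''>0$. Now use (S5). ∎

At a critical point $\theta>0$ we have $(\theta R)''=\theta R''$, so $R''<0$. Hence $R'$ crosses every zero in $(0,\infty)$ downwards, and it has at most one such zero.

At $\theta=0$ we have $m_k=a_k=1$, $z_0=U$ and $z_1=1-q^2+dU$. The first two equations of $Mp=z$ become $d\,p_0=U$ and $(1+d)p_1=p_0+z_1$. Therefore

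$$R'(0)=qp_1-p_0=U\Big[q-\frac Ud-\frac{Uq}{1+d}\Big],$$

which is (6). The bracket is quadratic in $U$, positive at $0$, and negative at both $U_{\rm thr}=d/(1+d)$ and $1$. This gives (7) and $U_c<U_{\rm thr}$. There are three cases.

- If $U<U_c$, then $R'(0)>0$, while $R\le d/\theta\to0$. So $R'$ has exactly one zero.
- If $U>U_c$, then $R'(0)<0$. A first zero of $R'$ could not be a downward crossing, so $R'<0$ everywhere.
- If $U=U_c$, then $R$ is nonincreasing in $\theta$, by the previous case and the continuity in $U$ that follows from (S1). It has no strict local maximum at any $\theta>0$, so $R'<0$ there. ∎

### 4. Error of the mean-field description: proof of Theorem 2

Let $A=1-q/D=U(1+\theta)/D$ and $C=\operatorname{Cov}(x,v)=m_1-m_0/D$. The Harris inequality gives $C\ge0$. From $R=Am_0-qC$ and $m_0=1-\theta R/d$,

$$\frac1R=\frac\theta d+\frac1A+\frac{qC}{AR}=\frac1{R_{\rm MF}}+\frac{qC}{AR}.$$

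This proves $R\le R_{\rm MF}$.

The equations $k=0,1$ of (S3) combine to give

$$(D+d)C=\theta\big[R/D-q(m_1-qm_2)\big].$$

By Lemma 2 and $m_0\ge R$,

$$m_1-qm_2=\mathbb E[xv(U+qu)]\ge\frac{\mathbb E[x(U+q^2u)]}D=\frac{qR+U^2m_0}D\ge\frac{(q+U^2)R}D .$$

Since $1-q^2-qU^2=U(1+q^2)$, we obtain

$$\frac{R_{\rm MF}}R-1\le\frac{\theta q(1+q^2)}{(d+D)\big(\theta(1+\theta)/d+D/U\big)} .$$

By the Cauchy–Schwarz inequality, the denominator is at least

$$\Big(\theta+\frac D{\sqrt U}\Big)^2=\Big(\theta(1+\sqrt U)+\frac1{\sqrt U}\Big)^2\ge\frac{4\theta(1+\sqrt U)}{\sqrt U}.$$

This gives the bound in terms of $U$.

It remains to check that $s(1-s)\big(1+(1-s^2)^2\big)\le4/9$ on $[0,1]$. On $[0,\tfrac13]$, $[\tfrac13,\tfrac25]$ and $[\tfrac25,1]$, the left side is at most $\tfrac29\cdot2$, $0.24\cdot1.8$ and $0.25\cdot1.71$, respectively. ∎

### 5. Opposite regulation of release and facilitation: proof of Theorem 3

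Dividing by $\mathbb EU(t)$ in (5) will amount to weighting the GRE process by $U(t)$. We first show that the weighted process still grows with $f_C$.

**Lemma 7.** *Let $\Psi$ be a bounded increasing function of the whole GRE configuration. For each $t$, the ratio $\mathbb E[U(t)\Psi]/\mathbb EU(t)$ is nondecreasing in $f_C$. It is strictly increasing if $\Psi=\Gamma(t')$ for some $t'$.*

*Proof.* Take $t=0$ and put $V=1-\Gamma$. Let $N_G(\ell)$ count the GREs in $(-\ell,0)$. Then

$$V(0)=\int_0^\infty\Omega_Ge^{-\Omega_G\ell}\kappa^{N_G(\ell)}\,{\rm d}\ell,\qquad\Gamma(0)=(1-\kappa)\sum_{\text{GREs at }-s<0}e^{-\Omega_Gs}\,V\big((-s)^-\big).$$

In particular, $\mathbb E\Gamma=(1-\kappa)f_C/\big(\Omega_G+(1-\kappa)f_C\big)$.

Let $L$ and $S$ be independent exponential variables of rates $\Omega_G+(1-\kappa)f_C$ and $\Omega_G$. Weighting a Poisson law by $\kappa^{N_G(\ell)}$ multiplies its intensity on $(-\ell,0)$ by $\kappa$, and its mass by $e^{-(1-\kappa)f_C\ell}$. This and the Mecke formula identify two normalized weighted laws.

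- Under the weight $V(0)$, given $L$, the GREs are Poisson with intensity $\kappa f_C$ on $(-L,0)$ and $f_C$ elsewhere. Call this expectation $\mathbb E^V$.
- Under the weight $\Gamma(0)$, given $L$ and $S$, they are Poisson with intensity $\kappa f_C$ on $(-S-L,-S)$ and $f_C$ elsewhere, with one extra point at $-S$. Call this expectation $\mathbb E^\Gamma$.

Increase $f_C$ by $\delta>0$, keeping $S$ fixed and coupling $L$ so that it decreases. Both intensities then rise by at least $\kappa\delta$ everywhere. Thus $\mathbb E\Psi$, $\mathbb E^V\Psi$ and $\mathbb E^\Gamma\Psi$ are nondecreasing in $f_C$. They increase strictly for $\Psi=\Gamma(t')$, because the coupling almost surely adds a GRE before $t'$.

If $\alpha>U^*$, then $U=U^*+(\alpha-U^*)\Gamma$, and the ratio equals $(1-w)\mathbb E\Psi+w\,\mathbb E^\Gamma\Psi$. The weight $w$ increases with $f_C$, and $\mathbb E^\Gamma\Psi\ge\mathbb E\Psi$ by the Harris inequality.

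If $\alpha<U^*$, then $U=\alpha+(U^*-\alpha)V$, and the ratio equals $(1-w)\mathbb E\Psi+w\,\mathbb E^V\Psi$. Now $w$ is nonincreasing, and $\mathbb E^V\Psi\le\mathbb E\Psi$.

In both cases the two components are nondecreasing, and any shift of weight is toward the larger one. ∎

*Proof of part 1.* Fix the spike train and a time $t$. Build a random finite list of spike times $T=(T_1,\dots,T_{|T|})$, with repetitions allowed, as follows.

1. Draw a window ending at $t$ whose length is exponential with rate $d$.
2. For each spike $t_i$ in the window, draw an independent exponential length $L_i$ of rate $1$, and append all spikes in $(t_i-L_i,t_i]$.

The formulas for $v$ and $x$ in (S1) remain valid when each spike has its own factor $1-U(t_i)$. They say that $x(t)$ is the average over this list of $\prod_l(1-U(T_l))$.

Released resources equal recovered resources. For a stationary stimulus of rate $\theta$, this gives $\theta\bar R=d\,\mathbb E[1-x(0)]$. For a fixed train of $n$ spikes, it gives $n\bar R=d\int\mathbb E[1-x(t)]\,{\rm d}t$. In both cases there is therefore a finite measure $\Lambda$ on nonempty lists, not depending on the astrocyte, such that

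$$\bar R=\int\mathbb E\Big[1-\prod_{l\le|T|}\big(1-U(T_l)\big)\Big]\,\Lambda({\rm d}T). \tag{S9}$$

Lists of length at least two have positive measure. Telescoping the product and using stationarity of $U(t)$ gives

$$F=\int\sum_{l\le|T|}\frac{\mathbb E\big[U(T_l)\prod_{j<l}(1-U(T_j))\big]}{\mathbb EU(T_l)}\,\Lambda({\rm d}T). \tag{S10}$$

Let $\alpha>U^*$. Raising $f_C$ by superposing extra GREs strictly raises every $U(T_l)$. Since $U(t)<1$, (S9) increases strictly. Each product over $j<l$ in (S10) is a decreasing function of the GREs. By Lemma 7, each term is nonincreasing in $f_C$, and the term $l=2$ decreases strictly. Hence $F$ decreases strictly. For $\alpha<U^*$ all directions are reversed. ∎

*Proof of part 2.* For constant $U$, (S10) becomes

$$F_0(U)=\frac RU=\int\sum_{l\le|T|}q^{l-1}\,\Lambda({\rm d}T).$$

This is continuous and strictly decreasing in $U$. By Theorem 2 and (3), its limit at $0$ is $F_0(0)=1+\theta>1$. Its limit at $1$ is the total mass of $\Lambda$, namely $F_0(1)=d/(d+\theta)<1$. So $U_{\rm net}(\theta)$ exists and is unique.

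At $U=U_{\rm net}(\theta)$ we have $R(\theta)=R(0)$. Theorem 1 then forces $U<U_c$ and $R(\tilde\theta)>U$ for $0<\tilde\theta<\theta$. Hence $U_{\rm net}(\tilde\theta)>U_{\rm net}(\theta)$. For each $U<U_c$, we have $R(\theta)>U$ at all small $\theta>0$, so $U_{\rm net}(0^+)=U_c$. Also $U_{\rm net}\le d/\theta\to0$.

Under the superposition coupling, $\Gamma(t)$ depends continuously on $f_C$ in $L^1$. It tends to $0$ as $f_C\to0$ and to $1$ as $f_C\to\infty$. By (S9), $F$ is continuous, with limit $F_0(U^*)$ at $0$ and, if $\alpha>0$, limit $F_0(\alpha)$ at $\infty$.

If $\alpha=0$, the weighted GRE process contains a Poisson process of rate $\kappa f_C$. Each term of (S10) therefore increases to $1$, and $F\to F_0(0)$ by monotone convergence.

Thus $F-1$ changes sign exactly when $F_0(U^*)-1$ and $F_0(\alpha)-1$ have strictly opposite signs. This is the stated condition. ∎

### 6. A valley in the frequency response: proof of Theorem 4

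Take $U^*=\varepsilon$ and $f_C=\sqrt\varepsilon$, with $\varepsilon$ small. The constants $c>0$ and those implied by $O(\cdot)$ do not depend on $\varepsilon$.

*Low rate.* As $\theta\to0$, both $v$ and $x$ tend to $1$ in probability. So $\bar R\to\mathbb EU(t)\ge(\alpha-\varepsilon)\mathbb E\Gamma$. We can therefore choose $0<\theta_1<1$ with $\bar R(\theta_1)\ge c\sqrt\varepsilon$.

*High rate.* Take $\theta_3=\varepsilon^{-1/2}$. Since $U(t)\ge\varepsilon$, (S9) bounds $\bar R$ below by the response at constant $U=\varepsilon$. Theorem 2 and (3) give

$$\bar R(\theta_3)\ge\frac{0.9\sqrt\varepsilon}{2+1/d}.$$

*Intermediate rate.* Take $\theta_2=\varepsilon^{-1/4}$ and $W=\log(1/\varepsilon)/\min(1,d,\Omega_G)$. The probability of a GRE in $[-3W,0]$ is at most $3W\sqrt\varepsilon$. Condition on there being none. Then $U(t)\le2\varepsilon$ on $[-2W,0]$.

A spike at $t\in[-W,0]$ releases at most

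$$U(t)+u(t^-)\le2\varepsilon+e^{-W}+2\varepsilon\sum_{-2W<t_i<t}e^{-(t-t_i)},$$

whose mean is at most $(3+2\theta_2)\varepsilon$. Spikes before $-W$ contribute at most $e^{-dW}\le\varepsilon$ in total to $1-x(0)$. The Mecke formula therefore gives

$$\bar R(\theta_2)=\frac d{\theta_2}\,\mathbb E[1-x(0)]\le\frac d{\theta_2}\big(3W\sqrt\varepsilon+\varepsilon\big)+(3+2\theta_2)\varepsilon=O\big(\varepsilon^{3/4}\log(1/\varepsilon)\big).$$

Both $\bar R(\theta_1)/\bar R(\theta_2)$ and $\bar R(\theta_3)/\bar R(\theta_2)$ thus tend to infinity as $\varepsilon\to0$. ∎
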